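# Testable Implications under Markov Equivalence: Constraints, Calculus, and Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

A partial ancestral graph (PAG) is learned from conditional independences. We ask whether it says more about the data than those independences do: which equations must the observational distribution satisfy, whichever causal diagram in the equivalence class is the true one? The question matters for identification. The PAG calculus of Jaber et al. [2022] can return several formulas for one effect, and these may disagree on a distribution that is Markov and faithful to the PAG. We answer the question for positive distributions on finite domains. First, we prove that any diagram entailing the independences of a maximal ancestral graph (MAG) also entails all of its nested Markov constraints. Hence all MAGs in a class share one nested model, which contains that of every diagram in the class. Second, we prove that the calculus is complete for these constraints: its derivations agree on a distribution exactly when that distribution satisfies every polynomial equation common to the class. Third, we exhibit PAGs of degree three whose independence model has exponential dimension, while the model they entail has quadratic dimension.

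## 1 Introduction

A causal diagram serves two purposes. It licenses the computation of causal effects from observational data, for instance through the do-calculus [Pearl, 1995]. It also restricts those data, so that the assumptions behind the computation can be tested.

When the diagram is unknown, one can learn its Markov equivalence class, represented by a PAG [Richardson and Spirtes, 2002, Zhang, 2008b]. The first purpose is well understood in this setting. Building on Zhang [2008a] and Jaber et al. [2019], Jaber et al. [2022] gave a calculus for PAGs and proved it complete for identifying conditional effects. Chen and Mooij [2026] extended the theory to selection bias. The second purpose may seem to need no theory, since a PAG is defined by its independences. However, two derivations of the same effect produce an equation between observational quantities, and that equation need not follow from the independences (Example 1).

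For a single diagram, equations of this kind go back to Robins [1986] and Verma and Pearl [1990], and are known as Verma constraints. They are generated by the algorithm of Tian and Pearl [2002] and define the nested Markov model [Richardson et al., 2023]. Evans [2018] proved that a discrete diagram has no other equality constraints. This is the closest earlier result, and we rely on it. It does not settle the question for a class, whose members can have different nested models. The projection of Shpitser et al. [2018] preserves the nested model of a diagram, but generally does not yield a MAG. For Gaussian MAG models, independences are the only constraints [Richardson and Spirtes, 2002]. For discrete models, Wood and Spekkens [2015] and Evans [2023] showed that a pattern of independences can force *inequality* constraints. To our knowledge, the equalities entailed by a PAG have not been characterized.

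Our contributions are the following:

1. We prove that the separations of a MAG force all of its nested constraints. This holds in any diagram that has those separations, inside or outside the class, and even in any chain graph with hidden variables (Thm. 1). In particular, every PAG has a well-defined nested model (Cor. 1).
2. We prove that this model captures exactly the equality constraints of the class, and that the PAG calculus is *complete* for them (Thm. 2).
3. We show that these constraints can remove all but quadratically many of exponentially many parameters (Thm. 3).

## 2 Preliminaries

Capital letters denote variables, bold capitals denote sets, and lowercase letters denote values. We write $\mathbf S+X$ and $\mathbf S-X$ for adding and removing one node. Each observed variable in $\mathbf V$ has a finite domain with at least two values.

**Causal Diagrams.** We consider recursive structural causal models (SCMs) with independent exogenous variables. The diagram $\mathcal G$ of an SCM has a directed edge for each direct cause, and a bidirected edge between nodes that share an exogenous parent. The observational distribution $P(\mathbf V)$ of such an SCM is *generated by* $\mathcal G$. Separation in a diagram means m-separation.

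**Graphical Notions.** The sets $\mathrm{Pa}(\mathbf S)$ and $\mathrm{An}(\mathbf S)$ consist of $\mathbf S$ *together with* its parents and its ancestors, respectively. A set is *ancestral* if $\mathrm{An}(\mathbf S)=\mathbf S$. The induced subgraph on $\mathbf S$ is $\mathcal G_{\mathbf S}$, and $\mathcal G_{\overline{\mathbf S}}$ results from deleting all edges with an arrowhead in $\mathbf S$. A *sink* is a node without children. A *c-component* is a connected component of the bidirected edges.

**Ancestral Graphs.** A path is *inducing* if every interior node is a collider and an ancestor of an endpoint. A MAG is a diagram in which no bidirected edge joins a node to its ancestor, and no inducing path joins non-adjacent nodes. We do not allow undirected edges.

The diagrams with a given set of separations form a Markov equivalence class, which always contains a MAG. The PAG $\mathcal P$ of the class shows the edge marks common to its MAGs, with circles elsewhere. A directed edge is *visible* if it meets the graphical condition of Zhang [2008a], which excludes confounding. We write $\mathsf O(\mathcal P)$ for the set of positive distributions that satisfy all independences of the class.

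**The Calculus.** The graph $\mathcal P_{\underline{\mathbf X}}$ lacks the visible edges out of $\mathbf X$, and has the other directed edges out of $\mathbf X$ made bidirected. An interior node of a path is a *definite non-collider* if it has a tail on the path, or if it has two circles and its neighbors on the path are non-adjacent in $\mathcal P$. In a manipulated PAG, a path *connects* given $\mathbf Z$ if each interior node is either a definite non-collider outside $\mathbf Z$ or a collider with a directed path, possibly trivial, to $\mathbf Z$. Write $\perp$ for the absence of connecting paths.

By Jaber et al. [2022, Thm. 1], the following rules are valid, for disjoint sets, in every diagram of the class.

1. $P_{\mathbf w}(\mathbf y|\mathbf x,\mathbf z)=P_{\mathbf w}(\mathbf y|\mathbf z)$ if $\mathbf X\perp\mathbf Y\mid\mathbf W\cup\mathbf Z$ in $\mathcal P_{\overline{\mathbf W}}$.
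2. $P_{\mathbf w,\mathbf x}(\mathbf y|\mathbf z)=P_{\mathbf w}(\mathbf y|\mathbf x,\mathbf z)$ if the same holds in $\mathcal P_{\overline{\mathbf W},\underline{\mathbf X}}$.
3. $P_{\mathbf w,\mathbf x}(\mathbf y|\mathbf z)=P_{\mathbf w}(\mathbf y|\mathbf z)$ if the same holds in $\mathcal P_{\overline{\mathbf W},\overline{\mathbf X(\mathbf Z)}}$.

Here $\mathbf X(\mathbf Z)$ consists of the nodes of $\mathbf X$ with no possibly directed path to $\mathbf Z$ in $\mathcal P_{\mathbf V\setminus\mathbf W}$. A path is possibly directed if none of its arrowheads points backward.

**Nested Markov Models.** A *kernel for* $\mathbf R\subseteq\mathbf V$ is a positive function $q(\mathbf v)$ with $\sum_{\mathbf r}q=1$.

**Definition 1** (Nested model [Evans, 2018]). *A kernel $q$ for $\mathbf R$ is nested for $(\mathcal G,\mathbf R)$ if $\mathbf R=\emptyset$, or if both of the following hold.*

1. *$q=\prod_{\mathbf D}q_{\mathbf D}$ over the c-components of $\mathcal G_{\mathbf R}$, where $q_{\mathbf D}$ is a kernel for $\mathbf D$ that depends only on $\mathrm{Pa}(\mathbf D)$. If there are several c-components, each $q_{\mathbf D}$ is nested for $(\mathcal G,\mathbf D)$.*
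2. *For each sink $X$ of $\mathcal G_{\mathbf R}$, the kernel $\sum_x q$ is nested for $(\mathcal G,\mathbf R-X)$.*

*The model $\mathsf N(\mathcal G)$ is the set of positive distributions that are nested for $(\mathcal G,\mathbf V)$.*

## 3 Constraints Entailed by a PAG

Sec. 3.1 shows that independences do not exhaust the testable content of a PAG. Sec. 3.2 identifies constraints shared by the whole class. All proofs are in the appendices.

### 3.1 When Derivations Disagree

The first example is patterned on the one in Appendix F of Jaber et al. [2022].

**Example 1.** Consider the PAG with edges
$$W\circ\!\!\to X\leftrightarrow B\leftrightarrow C,\qquad X\to A\to C,$$
in which both directed edges are visible. Rule 1 gives $P_a(b,c)=P_a(b,c|w)$. Rule 3 gives $P_a(x,b|w)=P(x,b|w)$, and rule 2 gives $P_a(c|w,x,b)=P(c|w,x,a,b)$. Hence, for every value $w$,
$$P_a(b,c)=\sum_x P(x,b|w)\,P(c|w,x,a,b).\tag{1}$$

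Now let the variables take values $\pm1$, put $\epsilon=0.1$, and define
$$P(\mathbf v)=\tfrac1{32}(1+\epsilon xa)\big[(1+\epsilon wx)(1+\epsilon ac)+\epsilon b\,(x+c+2wc)\big].$$
This distribution is positive. Summing over $c$ shows that $W\perp B$ and $A\perp\{W,B\}\mid X$. Summing over $b$ shows that $C\perp\{W,X\}\mid A$. These statements make up the ordered local Markov property for the order $W,B,X,A,C$, so $P\in\mathsf O(\mathcal P)$ [Richardson, 2003].

Yet the right side of (1) equals $\frac14(1+\epsilon ac+\epsilon bc+2\epsilon wbc)$. The calculus thus evaluates $E[BC\mid do(a)]$ as $0.3$ with one choice of $w$, and as $-0.1$ with the other.

That the right side of (1) is free of $w$ is a Verma constraint, and it holds throughout the class. Other Verma constraints do not.

**Example 2.** The diagram $A\to B\to C\to D$ with $B\leftrightarrow D$ implies that $\sum_bP(b|a)P(d|a,b,c)$ is free of $a$. Replacing $B\leftrightarrow D$ by $A\to D\leftarrow B$ preserves all separations and loses the constraint.

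### 3.2 Separations Force the Nested Model

The constraint of Example 1 belongs to a MAG, whereas the diagram carrying the constraint of Example 2 is not ancestral. This is what decides the matter. We prove it for a wider family of mechanisms than SCMs, namely chain graphs in the Lauritzen–Wermuth–Frydenberg sense (see Appendix A).

**Definition 2** (Structural distribution). *A distribution $P(\mathbf V)$ is structural for a MAG $\mathcal M$ if it is the margin of a positive distribution, on finite domains, that is Markov to a chain graph in which every separation of $\mathcal M$ holds.*

The chain graph may have hidden nodes and further separations, and its arrows may contradict those of $\mathcal M$.

**Theorem 1.** *If $P$ is structural for a MAG $\mathcal M$, then $P\in\mathsf N(\mathcal M)$.*

For intuition, replace the factor $P(a|x)$ in Example 1 by a uniform distribution. The result satisfies $W\perp B\mid A$ and $W\perp C\mid A$, and the Verma constraint says that $W\perp\{B,C\}\mid A$. Probabilistic independences cannot be combined in this way, but graphical separations can.

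The work lies in showing that the reweighted distribution again comes from a graph with the required separations. The reweighting need not be an intervention in the true mechanism, where $A$ may be confounded or differently ordered. We use chain graphs because they let us represent the result regardless.

**Corollary 1.** *For any diagram $\mathcal G$ and MAG $\mathcal M$ over $\mathbf V$,*
$$\mathsf N(\mathcal G)\subseteq\mathsf N(\mathcal M)\iff\text{every separation of }\mathcal M\text{ holds in }\mathcal G.$$
*In particular, all MAGs represented by a PAG $\mathcal P$ have the same nested model, denoted $\mathsf N(\mathcal P)$. It contains $\mathsf N(\mathcal G)$ for every diagram $\mathcal G$ in the class.*

By Lemma 3 below, the inclusion can be decided with one separation query per missing edge of $\mathcal M$. Example 2 shows that the equivalence fails if $\mathcal M$ is allowed to be an arbitrary diagram.

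## 4 Equality Constraints: A Complete Calculus

We now show that the calculus derives enough equations to define $\mathsf N(\mathcal P)$ (Sec. 4.1), and we compare this model with $\mathsf O(\mathcal P)$ (Sec. 4.2).

### 4.1 Completeness

**Definition 3** (Derivable equation). *An observational expression is built from $1$ and the probabilities $P(\mathbf v)$ by sums, products and quotients. An equation between two such expressions is derivable from $\mathcal P$ if it follows from rules 1–3 by marginalization, conditioning and algebra, with all terms treated as positive.*

For instance, equating any two formulas that the calculus derives for the same effect gives a derivable equation.

**Theorem 2** (Completeness). *For a PAG $\mathcal P$ and a positive distribution $P$, the following are equivalent.*

- *(a) $P$ satisfies every polynomial equation that holds for all distributions generated by diagrams in the class.*
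- *(b) $P$ satisfies every equation derivable from $\mathcal P$.*
- *(c) $P\in\mathsf N(\mathcal P)$.*

In a single diagram, the kernels of Definition 1 are identifiable effects. In a PAG they usually are not, because of circle marks and invisible edges. The proof writes them as products of conditional effects that the calculus can identify.

Together, Theorems 1 and 2 tell us what a disagreement between derivations means. It cannot be repaired by reorienting edges or adding hidden variables while keeping the separations. It certifies that some separation of the PAG fails in the true diagram, even if all the corresponding independences hold exactly.

### 4.2 The Size of the Model

Both $\mathsf O(\mathcal P)$ and $\mathsf N(\mathcal P)$ are smooth models, with parameterizations that can be read from any MAG in the class [Evans and Richardson, 2014, 2019].

**Theorem 3.** *(i) For each $k\ge1$ there is a PAG $\mathcal P_k$ on $2k+2$ binary variables, each with at most three neighbors, such that*
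$$\dim\mathsf O(\mathcal P_k)=2^{k+1}+\frac{k^2+11k+2}{2},\qquad \dim\mathsf N(\mathcal P_k)=\frac{k^2+15k+6}{2}.$$

*(ii) If $\mathsf N(\mathcal P)\ne\mathsf O(\mathcal P)$, then almost every $P\in\mathsf O(\mathcal P)$ is faithful to $\mathcal P$ and violates a derivable equation.*

With 42 variables, the two dimensions are 2,097,463 and 353. Part (ii) applies to Example 1, so the disagreement there is not due to additional independences.

## 5 Conclusions

A PAG can entail equality constraints beyond the independences from which it is learned. They are exactly the nested constraints of any one of its MAGs, they follow from its separations alone, and the PAG calculus derives a complete set of them. They supply tests of a learned PAG, and a likelihood that depends only on the class and can have far fewer parameters than the independence model. Our results concern positive distributions on finite domains and PAGs without undirected edges. They do not characterize inequality constraints.

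## A Background Results

**Lemma 1** [Richardson and Spirtes, 2002, Richardson, 2003]. *Let $\mathcal M$ be a MAG.*

- *(a) Non-adjacent nodes $A,B$ are separated by $\mathrm{An}(\{A,B\})-A-B$.*
- *(b) If $\mathbf S$ is ancestral, then $\mathcal M_{\mathbf S}$ is a MAG with the same separations on $\mathbf S$ as $\mathcal M$.*
- *(c) If, moreover, $Z$ is a sink of $\mathcal M_{\mathbf S}$ with c-component $\mathbf D$ there, then $\mathrm{Pa}(\mathbf D)-Z$ separates $Z$ from $\mathbf S\setminus\mathrm{Pa}(\mathbf D)$.*

A *chain graph* $\mathcal H$ has directed and undirected edges. Its *chain components* are the components of the undirected part, and they can be ordered so that every arrow points to a later one. A *forward path* uses undirected edges and forward arrows. The set $\mathrm{Ant}(\mathbf S)$ consists of the nodes with a forward path, possibly trivial, to $\mathbf S$.

The *moral graph* $\mathcal H^{\mathbf S}$ is obtained from the subgraph on $\mathrm{Ant}(\mathbf S)$ by joining any two parents of the same chain component and dropping directions. It grows with $\mathbf S$. Sets $\mathbf A,\mathbf B$ are separated by $\mathbf C$ in $\mathcal H$ if $\mathbf C$ meets every path between them in $\mathcal H^{\mathbf A\cup\mathbf B\cup\mathbf C}$. For a directed acyclic graph (DAG), this is d-separation.

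**Lemma 2** [Frydenberg, 1990, Lauritzen, 1996]. *A positive distribution is Markov to $\mathcal H$ if and only if it is a product of conditionals, one for each chain component given its parents, each factorizing over the cliques of the graph on that component and its parents with all the parents joined. Its margin on $\mathrm{Ant}(\mathbf S)$ then factorizes over the cliques of $\mathcal H^{\mathbf S}$.*

**Lemma 3** [Studený and Bouckaert, 1998; Sadeghi and Lauritzen, 2014; Lauritzen and Sadeghi, 2018]. *Separation in a chain graph or a diagram is a compositional graphoid: it satisfies symmetry, decomposition, weak union, contraction, intersection and composition. A compositional graphoid that contains the statements of Lemma 1(a) for a MAG contains all separations of that MAG.*

**Lemma 4** [Evans, 2018, Evans and Richardson, 2019, Richardson et al., 2023]. *The model $\mathsf N(\mathcal G)$ is defined, among positive distributions, by finitely many polynomial equations. It contains every positive distribution generated by $\mathcal G$, and its members satisfy the independences of $\mathcal G$. Every polynomial that vanishes on all distributions generated by $\mathcal G$ vanishes on $\mathsf N(\mathcal G)$.*

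In the last sentence it is enough that the polynomial vanish on the *positive* generated distributions, since we may multiply it by $\prod_{\mathbf v}P(\mathbf v)$.

**Lemma 5** [Zhang, 2006, 2008a,b]. *In a PAG, with $*$ standing for any mark:*

- *(a) If $H\,{*\!\!\to}\,U$ and the edge between $U$ and $U'$ has a circle at $U$, then $H\,{*\!\!\to}\,U'$.*
- *(b) If $U\circ\!\!-\!\!\circ\,U'$, then $H\leftrightarrow U$ if and only if $H\leftrightarrow U'$.*
- *(c) If $H\,{*\!\!\to}\,U\to U'$ with $H,U'$ non-adjacent, then $U\to U'$ is visible.*
- *(d) Some MAG in the class orients every $\circ\!\!\to$ as $\to$ and every $\circ\!\!-\!\!\circ$ as a directed edge.*

## B Proofs of Section 3.2

Theorem 1 follows by iterating Proposition 1, which rests on Lemmas 6–8.

*Proof of Theorem 1.* For a kernel $q$ for $\mathbf R$, let $\bar q$ be its product with the uniform distribution on $\mathbf V\setminus\mathbf R$. Put $\mathcal M[\mathbf R]=\mathcal M_{\overline{\mathbf V\setminus\mathbf R}}$, which is a MAG by Lemma 8. We show by induction on $|\mathbf R|$ that if $\bar q$ is structural for $\mathcal M[\mathbf R]$, then $q$ is nested for $(\mathcal M,\mathbf R)$. The case $\mathbf R=\emptyset$ is trivial, and the case $\mathbf R=\mathbf V$ is the theorem.

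A sink $X$ of $\mathcal M_{\mathbf R}$ is a sink of $\mathcal M[\mathbf R]$. Proposition 1 turns $\bar q$ into $\overline{\sum_xq}$, which is therefore structural for $\mathcal M[\mathbf R-X]$. The induction hypothesis gives condition 2 of Definition 1.

For condition 1, fix a topological order of $\mathcal M$. Let $g_Y$ be the conditional of $Y$ given its predecessors under $\bar q$. Since $\bar q$ satisfies the independences of $\mathcal M[\mathbf R]$, Lemma 1(c) applies. It shows that $g_Y$ is uniform for $Y\notin\mathbf R$, and that $g_Y$ depends only on $\mathrm{Pa}(\mathbf D)$ when $Y$ lies in a c-component $\mathbf D$ of $\mathcal M_{\mathbf R}$. So the kernels $q_{\mathbf D}=\prod_{Y\in\mathbf D}g_Y$ factorize $q$ as required.

Suppose $\mathbf D\ne\mathbf R$, and let $X$ be the last node of $\mathbf R\setminus\mathbf D$. Its proper descendants in $\mathcal M[\mathbf R]$ lie in $\mathbf D$, so Proposition 1 applies to $X$. The c-component of $X$ and the parents of that c-component come no later than $X$. By Lemma 1(c), the conditional of $X$ given its non-descendants is thus $g_X$.

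The proposition therefore makes $g_X$ uniform and leaves the other conditionals unchanged. Repeating this for all of $\mathbf R\setminus\mathbf D$ shows that $\overline{q_{\mathbf D}}$ is structural for $\mathcal M[\mathbf D]$. By induction, $q_{\mathbf D}$ is nested. ∎

*Proof of Corollary 1.* Suppose the separations of $\mathcal M$ hold in $\mathcal G$, and let $P$ be generated by $\mathcal G$. The exogenous variables can be given finite domains [Rosset et al., 2018]. Include them as nodes of a DAG, and mix each conditional distribution of that DAG with a little uniform noise. This exhibits $P$ as a limit of distributions that are structural for $\mathcal M$. By Theorem 1 and continuity, the polynomials defining $\mathsf N(\mathcal M)$ vanish at $P$. By Lemma 4 they vanish on $\mathsf N(\mathcal G)$.

Conversely, $\mathcal G$ generates a positive distribution whose only independences are the separations of $\mathcal G$ [Meek, 1995]. If that distribution lies in $\mathsf N(\mathcal M)$, then every separation of $\mathcal M$ holds in $\mathcal G$. ∎

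**Proposition 1.** *Let $P$ be structural for a MAG $\mathcal M$. Let $X$ be a node with $d$ values, let $\mathbf B$ be its set of proper descendants, and put $\mathbf N=\mathbf V\setminus(\mathbf B+X)$. If the c-component of $X$ is disjoint from $\mathbf B$, then*
$$P'(\mathbf v)=\frac{P(\mathbf v)}{d\,P(x|\mathbf n)}$$
*is structural for $\mathcal M_{\overline X}$.*

*Proof.* Let the distribution $p$ and the chain graph $\mathcal H$, on nodes $\Omega\supseteq\mathbf V$, witness Definition 2. The idea, in the spirit of arc reversal [Shachter, 1986], is to hide the original $X$, draw a fresh one, and resample the variables around it.

**The new graph.** Put $\Lambda=\mathrm{Ant}_{\mathcal H}(\mathbf N+X)$ and $\Gamma=\mathcal H^{\mathbf N+X}$. Delete $\mathbf N$ from $\Gamma$, and let $\mathbf K$ consist of the nodes other than $X$ in the component of $X$. Let $\mathbf K_1,\dots,\mathbf K_m$ be the connected components of $\Gamma_{\mathbf K}$. Let $\partial_j$ be the set of nodes outside $\mathbf K_j$ adjacent to it in $\Gamma$. Then
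$$X\in\partial_j\subseteq\mathbf N+X.$$

Build $\mathcal H'$ in four layers:

1. The graph $\mathcal H_\Lambda$, with each $Y\in\mathbf K+X$ replaced by a new hidden *copy* $Y^\circ$.
2. The node $X$, with no parents and no undirected edges.
3. The sets $\mathbf K_j$. Edges of $\Gamma$ inside $\mathbf K_j$ are undirected, and those between $\partial_j$ and $\mathbf K_j$ point into $\mathbf K_j$.
4. The nodes of $\Omega\setminus\Lambda$, with all their edges from $\mathcal H$, attached to original nodes and not to copies.

Edges between layers point to the later layer, so $\mathcal H'$ is a chain graph.

**The new distribution.** Put $\mathbf L=\Lambda\setminus(\mathbf K+X)$, and define
$$p'=p_\Lambda(\mathbf l,\mathbf k^\circ,x^\circ)\cdot\frac1d\cdot p(\mathbf k|\mathbf l,x)\cdot p(\Omega\setminus\Lambda\mid\mathbf l,\mathbf k,x).$$
The margin $p_\Lambda$ factorizes over $\Gamma$. Hence $p(\mathbf k|\mathbf l,x)=\prod_jp(\mathbf k_j|\partial_j)$, and each factor is a normalized product over the cliques of $\Gamma$ meeting $\mathbf K_j$. By Lemma 2, $p'$ is Markov to $\mathcal H'$.

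Summing out the copies gives $p/(d\,p(x|\mathbf l))$. Since $\mathbf N$ separates $X$ from $\mathbf L\setminus\mathbf N$ in $\Gamma$, we have $p(x|\mathbf l)=P(x|\mathbf n)$. So the margin of $p'$ on $\mathbf V$ is $P'$.

**The separations.** The first layer receives no edges from later layers. Hence $\mathcal H'$ and $\mathcal H$ have the same separations within $\mathbf N$, and $X$ is marginally separated from $\mathbf N$ in $\mathcal H'$.

Let $Y,Y'$ be non-adjacent in $\mathcal M$, and put $\mathbf W=\mathrm{An}_{\mathcal M}(\{Y,Y'\})$. We claim that $\mathbf W-Y-Y'$ separates them in $\mathcal H'$. If neither lies in $\mathbf B$, then $\mathbf W\subseteq\mathbf N+X$ and the preceding paragraph applies. Otherwise $X\in\mathbf W$, and Lemma 7(ii) applies.

By Lemma 3, $\mathcal H'$ has all separations of $\mathcal M$. By Lemma 8, it has all those of $\mathcal M_{\overline X}$. ∎

Lemmas 6 and 7 keep the hypotheses and notation of this proof. Two nodes of $\mathbf S$ are *$\mathbf S$-linked* in $\mathcal H$ if they are joined in $\mathcal H^{\mathbf S}$ by a path with no interior node in $\mathbf S$. Equivalently, the rest of $\mathbf S$ does not separate them. Since $\mathcal H$ has the separations of $\mathcal M$, Lemma 1(c) gives the following.

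> (★) Let $\mathbf S$ be ancestral in $\mathcal M$, let $Z$ be a sink of $\mathcal M_{\mathbf S}$, and let $Y$ be $\mathbf S$-linked to $Z$ in $\mathcal H$. Then the c-component of $Z$ in $\mathcal M$ contains $Y$, or contains a child of $Y$ that lies in $\mathbf S$.

**Lemma 6.** *(a) $\mathbf K_j\subseteq\mathrm{Ant}_{\mathcal H}(\partial_j)$, and every edge of $\Gamma$ with an endpoint in $\mathbf K_j$ belongs to $\mathcal H^{\partial_j}$.*

*(b) If $\mathbf W$ is ancestral in $\mathcal M$ and $\mathbf K_j$ meets $\mathrm{Ant}_{\mathcal H'}(\mathbf W)$, then $\partial_j\subseteq\mathbf W$.*

*Proof.* (a) Each node of $\mathbf K_j$ has a forward path in $\mathcal H$ to $\mathbf N+X$, and the first node of that path outside $\mathbf K_j$ lies in $\partial_j$. This proves the inclusion, and covers the edges of $\Gamma$ that come from edges of $\mathcal H$.

Any other edge at $Y\in\mathbf K_j$ joins two parents of a chain component $\tau\subseteq\Lambda$. A child of $Y$ in $\tau$ lies in $\mathbf K_j\cup\partial_j$. So $\tau\subseteq\mathrm{Ant}_{\mathcal H}(\partial_j)$, and the edge belongs to $\mathcal H^{\partial_j}$.

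(b) Let $\mathbf F$ be the set of nodes reached from $\mathbf K_j$ by forward paths in $\mathcal H'$. It lies in $\mathbf K_j\cup(\Omega\setminus\Lambda)$, so it is disjoint from $\mathbf N+X$. Choose $Y\in\mathbf F\cap\mathbf W$ minimal in the ancestral order of $\mathcal M$. Then $Y\in\mathbf B$ and $\mathbf F\cap\mathrm{An}_{\mathcal M}(Y)=\{Y\}$. It suffices to show that $\partial_j\subseteq\mathrm{An}_{\mathcal M}(Y)$.

Suppose not, and choose $Z\in\partial_j\setminus\mathrm{An}_{\mathcal M}(Y)$ maximal in the ancestral order. Then $Z\ne X$, and $Z$ is a sink of the subgraphs of $\mathcal M$ on both of
$$\mathbf S_1=\mathrm{An}_{\mathcal M}(\partial_j)\subseteq\mathbf N+X,\qquad\mathbf S_2=\mathbf S_1\cup\mathrm{An}_{\mathcal M}(Y).$$

By (a), $X$ is $\mathbf S_1$-linked to $Z$ in $\mathcal H$ through $\mathbf K_j$. Since $X$ has no $\mathcal M$-child in $\mathbf S_1$, (★) puts $X$ in the c-component of $Z$.

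Next, step from $Z$ into $\mathbf K_j$ and follow a forward path of $\mathcal H'$ to $Y$. The edges of this path inside $\mathbf K_j+Z$ belong to $\mathcal H^{\mathbf S_2}$ by (a). The remaining edges form a forward path to $Y$ in $\mathcal H$, so they belong to $\mathcal H^{\mathbf S_2}$ as well. The interior nodes lie in $\mathbf F-Y$, hence outside $\mathbf S_2$.

By (★), the c-component of $Z$ contains $Y$ or a child of $Y$, and so meets $\mathbf B$. This contradicts the hypothesis on $X$. ∎

**Lemma 7.** *Let $\mathbf W\ni X$ be ancestral in $\mathcal M$.*

- *(i) In $\mathcal H'$, the set $\mathbf W\setminus\mathbf B$ separates $X^\circ$ from $\mathbf W\cap\mathbf B$.*
- *(ii) If $Y\in\mathbf W\cap\mathbf B$ is $\mathbf W$-linked to $Y'$ in $\mathcal H'$, then the same holds in $\mathcal H$.*

*Proof.* Let $\pi$ send each copy to its original and fix all other nodes. Copies have no edges leaving the first layer. So in any moral graph of $\mathcal H'$, an edge at a copy lies in the first layer and is mapped by $\pi$ to an edge of $\Gamma$. Thus:

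> (†) Every neighbor of a copy is a copy or lies in $\mathbf N$. Every neighbor of $\mathbf K_j^\circ$ outside that set is $X^\circ$ or lies in $\partial_j-X$.

**Step 1: for a given $\mathbf W$, (i) implies (ii).** First, $\pi$ maps $\mathrm{Ant}_{\mathcal H'}(\mathbf W)$ into $\mathrm{Ant}_{\mathcal H}(\mathbf W)$. To see this, take a forward path in $\mathcal H'$, stopped at its first node in $\mathbf W$. If it meets no $\mathbf K_j$, its image is a forward path of $\mathcal H$. If it meets $\mathbf K_j$, then $\partial_j\subseteq\mathbf W$ by Lemma 6(b). The path must then start in $\mathbf K_j$, and Lemma 6(a) applies.

Each edge of $\mathcal H'^{\mathbf W}$ arises from a chain component in $\mathrm{Ant}_{\mathcal H'}(\mathbf W)$ together with its parents. For components in layers 1 and 4, $\pi$ maps this configuration onto the same configuration in $\mathcal H$, so the image of the edge lies in $\mathcal H^{\mathbf W}$. For a component $\mathbf K_j$, Lemma 6 gives the same conclusion, unless both endpoints lie in $\partial_j\subseteq\mathbf W\setminus\mathbf B$.

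Now let $\rho$ be a path that $\mathbf W$-links $Y$ to $Y'$ in $\mathcal H'$. Since $Y\in\mathbf B$, no edge of $\rho$ has both endpoints in $\mathbf W\setminus\mathbf B$. So $\pi(\rho)$ is a walk in $\mathcal H^{\mathbf W}$. It remains to show that $\rho$ contains no copy of a node of $\mathbf W$.

By (i), $\rho$ avoids $X^\circ$. If $\mathbf K_j$ meets $\mathbf W$, then $\partial_j\subseteq\mathbf W$ by Lemma 6(b). By (†), $\rho$ could enter $\mathbf K_j^\circ$ only from $X^\circ$ or from a node of $\mathbf W\cap\mathbf N$. Such a node is neither $Y$ nor an interior node of $\rho$. This proves (ii).

**Step 2: proof of (i).** We use induction on $|\mathbf N\setminus\mathbf W|$. If $\mathbf N\subseteq\mathbf W$, then (i) follows from (†).

Otherwise choose $Z\in\mathbf N\setminus\mathbf W$ minimal in the ancestral order of $\mathcal M$. Put $\mathbf C=\mathbf W\setminus\mathbf B$ and $\mathbf E=\mathbf W\cap\mathbf B$. Both $\mathbf W+Z$ and $\mathbf C+Z$ are ancestral, with $Z$ as a sink. The induction hypothesis for $\mathbf W+Z$ gives
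$$X^\circ\perp\mathbf E\mid\mathbf C+Z\quad\text{in }\mathcal H'.\tag{2}$$

*Case 1: $Z$ is outside the c-component of $X$.* By (★), $X$ and $Z$ are not $(\mathbf C+Z)$-linked in $\mathcal H$. So $X^\circ\perp Z\mid\mathbf C-X$ in $\mathcal H'$. Adding $X$ to the conditioning set only adds an isolated node to the moral graph. Hence $X^\circ\perp Z\mid\mathbf C$ in $\mathcal H'$.

*Case 2: $Z$ is in the c-component of $X$.* That c-component is disjoint from $\mathbf B$. By (★), no node of $\mathbf E$ is $(\mathbf W+Z)$-linked to $Z$ in $\mathcal H$. By (2) and Step 1 for $\mathbf W+Z$, none is in $\mathcal H'$ either. Hence $\mathbf E\perp Z\mid\mathbf C$ in $\mathcal H'$.

In both cases, contraction with (2) followed by decomposition gives $X^\circ\perp\mathbf E\mid\mathbf C$. ∎

**Lemma 8.** *Let $X$ be any node of a MAG $\mathcal M$, with non-descendants $\mathbf N$. Then $\mathcal M'=\mathcal M_{\overline X}$ is a MAG. A compositional graphoid $\mathcal J$ that contains $X\perp\mathbf N$ and the separations of $\mathcal M$ contains the separations of $\mathcal M'$.*

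*Proof.* Deleting edges keeps a graph ancestral. An inducing path of $\mathcal M'$ is inducing in $\mathcal M$, so its endpoints are adjacent in $\mathcal M$. If that edge was deleted, it has an arrowhead at an endpoint equal to $X$. But the path then begins $X\to U$, with $U$ an ancestor of the other endpoint, which contradicts that arrowhead. So $\mathcal M'$ is a MAG.

We prove the second claim by induction on $|\mathbf V|$. Let $\mathbf W\subsetneq\mathbf V$ be ancestral in $\mathcal M$. Then $\mathcal J$ contains all separations of $\mathcal M'$ within $\mathbf W$. This follows from Lemma 1(b), using the induction hypothesis if $X\in\mathbf W$, and $\mathcal M'_{\mathbf W}=\mathcal M_{\mathbf W}$ otherwise.

Let $A,B$ be non-adjacent in $\mathcal M'$, and put $\mathbf W'=\mathrm{An}_{\mathcal M'}(\{A,B\})$. By Lemma 3, it suffices to show that $\mathcal J$ contains
$$A\perp B\mid\mathbf S-A-B\tag{3}$$
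for $\mathbf S=\mathbf W'$. By the previous paragraph we may assume $\mathrm{An}_{\mathcal M}(\{A,B\})=\mathbf V$. If $X\in\{A,B\}$ is a sink of $\mathcal M$, then $\mathbf N=\mathbf V-X$ and (3) follows at once. Two cases remain.

*Case 1: one of the nodes, say $A$, is an ancestor of the other in $\mathcal M$.* Then $B\neq X$ is a sink with no bidirected edges, so its parents separate it from all other nodes in $\mathcal M$. Those parents lie in $\mathbf W'-A$, which gives (3).

*Case 2: $A$ and $B$ are sinks of $\mathcal M$ other than $X$.* They are non-adjacent in $\mathcal M$, so Lemma 1(a) gives (3) for $\mathbf S=\mathbf V$. It also shows that no bidirected path joins them.

We shrink $\mathbf S$ to $\mathbf W'$ through sets that are ancestral in $\mathcal M'$. Given (3) for $\mathbf S\neq\mathbf W'$, choose a sink $Z$ of $\mathcal M'_{\mathbf S}$ outside $\mathbf W'$. It shares a c-component with at most one of $A,B$, say not with $A$. Lemma 1(c) for $\mathbf S-B$ gives $A\perp Z\mid\mathbf S-A-B-Z$ in $\mathcal M'$. This statement lies within the $\mathcal M$-ancestral set $\mathbf V-B$, so it belongs to $\mathcal J$. Contraction with (3) and decomposition give (3) for $\mathbf S-Z$. ∎

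## C Proof of Theorem 2

*Proof of Theorem 2.* (a)⇒(b). By soundness of the calculus, a derivable equation holds for every positive distribution generated in the class. Clearing denominators and multiplying by $\prod_{\mathbf v}P(\mathbf v)$ gives a polynomial equation valid for all generated distributions. On positive distributions, it is equivalent to the original equation.

(b)⇒(c). This follows from Proposition 2 and Corollary 1.

(c)⇒(a). Any MAG of the class is itself a diagram in the class, so Lemma 4 applies. ∎

For the rest of this appendix, fix a MAG $\mathcal M$ as in Lemma 5(d), together with a topological order. Parents, ancestors and c-components refer to $\mathcal M$.

Call $U$ a *weak parent* of $U'$ if $\mathcal P$ contains $U\circ\!\!-\!\!\circ\,U'$, or $U\circ\!\!\to U'$, or an invisible $U\to U'$. A set is *closed* if it contains the weak parents of its members, and $\mathbf D^*$ is the smallest closed set containing $\mathbf D$. Closedness is modeled on a property of the regions of Jaber et al. [2019]. An edge between a node $H$ outside a closed set and a node $U$ inside it either has an arrowhead at $H$ or is a visible $H\to U$.

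A *frame* is a pair $(\mathbf T,\mathbf A)$ with $\mathbf T$ closed and $\mathbf A\subseteq\mathbf T$ ancestral in $\mathcal M_{\mathbf T}$. For $Y\in\mathbf D$, define the causal term
$$c(Y,\mathbf D)=P_{\mathbf x}(y|\mathbf z),\qquad\mathbf X=\mathrm{Pa}(\mathbf D)\setminus\mathbf D^*,\quad\mathbf Z=(\mathrm{Pa}(\mathbf D)\cap\mathbf D^*)-Y.\tag{4}$$

**Proposition 2.** *A positive $P$ that satisfies every derivable equation lies in $\mathsf N(\mathcal M)$.*

*Proof.* For $Y\in\mathbf R$, let $\mathbf R_{\le Y}$ be the set of nodes of $\mathbf R$ up to $Y$ in the order. Let $\mathbf D(Y,\mathbf R)$ be the c-component of $Y$ in the subgraph on $\mathbf R_{\le Y}$. Define
$$q_{\mathbf R}=\prod_{Y\in\mathbf R}c\big(Y,\mathbf D(Y,\mathbf R)\big).$$
By construction, $q_{\mathbf R}$ mentions only $\mathrm{Pa}(\mathbf R)$, and it is the product of the $q_{\mathbf D}$ over the c-components of $\mathcal M_{\mathbf R}$.

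If $(\mathbf T,\mathbf A)$ is a frame, so is each $(\mathbf T,\mathbf A_{\le Y})$. The chain rule and Lemma 9 therefore derive
$$P_{\mathbf v\setminus\mathbf t}(\mathbf a)=q_{\mathbf A}.\tag{5}$$
In particular, $P(\mathbf v)=q_{\mathbf V}$.

**Summing out a sink.** Call a set *good* if it is a c-component of $\mathcal M_{\mathbf A}$ for some frame $(\mathbf T,\mathbf A)$. Let $\mathbf S$ be good, witnessed by $(\mathbf T,\mathbf A)$, and let $H$ be a sink of $\mathcal M_{\mathbf S}$. We claim that the c-components of $\mathcal M_{\mathbf S-H}$ are good, and that the calculus derives
$$\sum_hq_{\mathbf S}=q_{\mathbf S-H}.\tag{6}$$
This is clear if $\mathbf S=\{H\}$, so assume $|\mathbf S|\ge2$.

Let $\mathbf A'$ be the set of ancestors of $\mathbf S$ in $\mathcal M_{\mathbf S^*}$. Since $\mathbf S^*\subseteq\mathbf T$, we have $\mathbf S\subseteq\mathbf A'\subseteq\mathbf A$. So $\mathbf S$ is a c-component of $\mathcal M_{\mathbf A'}$.

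Suppose $H$ had a child $U\in\mathbf A'$. If the edge has an arrowhead at $U$ in $\mathcal P$, Lemma 10 gives $H$ a child in $\mathbf S$. Otherwise $H\circ\!\!-\!\!\circ\,U$ in $\mathcal P$. Now $H$ has a bidirected edge to a node of $\mathbf S$, and $\mathcal M$ has the same bidirected edges as $\mathcal P$. By Lemma 5(b), $U$ has a bidirected edge to that node too, so $U\in\mathbf S$. Both cases contradict the choice of $H$.

Thus $(\mathbf S^*,\mathbf A')$ and $(\mathbf S^*,\mathbf A'-H)$ are frames, and the second shows that the c-components of $\mathcal M_{\mathbf S-H}$ are good. Applying (5) to both gives
$$\sum_hq_{\mathbf S}\,q_{\mathbf A'\setminus\mathbf S}=q_{\mathbf S-H}\,q_{\mathbf A'\setminus\mathbf S}.$$
The factor $q_{\mathbf A'\setminus\mathbf S}$ does not mention $H$. Cancelling it gives (6).

**Removing the interventions.** Call $\mathbf R$ *reached* if it arises from $\mathbf V$ by repeatedly passing to a c-component or deleting a sink. By induction, all c-components of a reached set are good. So (6) extends to every reached set, because the factors for the other c-components do not mention the sink.

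Each such $q_{\mathbf R}$ is derivably equal to an observational expression $f_{\mathbf R}$. This holds for $\mathbf V$, and it passes to the deletion of a sink by (6). For the passage to a c-component, note that the factor of $q_{\mathbf R}$ indexed by $Y$ sums to one over $y$ and mentions no node later than $Y$. That factor is therefore a ratio of two margins of $q_{\mathbf R}$.

Take $f_{\mathbf V}=P$ and $f_\emptyset=1$. For every reached $\mathbf R$, the following observational equations are now derivable:

- $f_{\mathbf R}=\prod_{\mathbf D}f_{\mathbf D}$, over the c-components of $\mathcal M_{\mathbf R}$;
- $\sum_hf_{\mathbf R}=f_{\mathbf R-H}$, for each sink $H$ of $\mathcal M_{\mathbf R}$;
- $f_{\mathbf R}(\mathbf v)=f_{\mathbf R}(\mathbf v')$, whenever $\mathbf v$ and $\mathbf v'$ agree on $\mathrm{Pa}(\mathbf R)$.

If $P$ satisfies them, the functions $f_{\mathbf R}$ are the kernels required by Definition 1. ∎

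**Lemma 9.** *Let $(\mathbf T,\mathbf A)$ be a frame, and let $Y$ be a sink of $\mathcal M_{\mathbf A}$ with c-component $\mathbf D$ there. The calculus derives $P_{\mathbf v\setminus\mathbf t}(y\mid\mathbf a\setminus y)=c(Y,\mathbf D)$.*

*Proof.* Take $\mathbf X$ and $\mathbf Z$ from (4), and put $\mathbf W=\mathbf V\setminus\mathbf T$ and $\mathbf X_1=\mathbf X\cap\mathbf T$. We have $\mathbf D^*\subseteq\mathbf T$ and
$$\mathbf Z\cup\mathbf X_1=(\mathrm{Pa}(\mathbf D)\cap\mathbf T)-Y\subseteq\mathbf A.$$
We justify the chain
$$P_{\mathbf w}(y|\mathbf a\setminus y)=P_{\mathbf w}(y|\mathbf x_1,\mathbf z)=P_{\mathbf w,\mathbf x_1}(y|\mathbf z)=P_{\mathbf v\setminus\mathbf d^*}(y|\mathbf z)=P_{\mathbf x}(y|\mathbf z).$$

**The first two equalities use rules 1 and 2.** Suppose one of the conditions fails. Then a path in the manipulated PAG connects $Y$ to a target set, which is $\mathbf A\setminus\mathrm{Pa}(\mathbf D)$ for rule 1 and $\mathbf X_1$ for rule 2. Stop the path at its first target node. In both cases, none of its interior non-colliders lies in $\mathbf Z\cup\mathbf X_1$.

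Nodes of $\mathbf W$ are conditioned on and carry no arrowheads. So the path avoids $\mathbf W$, and so do the directed paths from its colliders to the conditioning set. The corresponding path in $\mathcal M$ has the same colliders. Each of its nodes is an ancestor, in $\mathcal M_{\mathbf T}$, of a collider or an endpoint. Hence it lies in $\mathbf A$.

Follow this path from $Y$ in $\mathcal M$. Its last node is outside $\mathbf D$, so it has a first edge that is not bidirected, which is met at some $U\in\mathbf D$. That edge cannot point out of $U$: if $U=Y$ then $U$ is a sink, and otherwise $U$ would be a non-collider in $\mathbf Z$.

So the edge is $H\to U$ with $H\in\mathbf Z\cup\mathbf X_1$. Since $H$ is not a collider, it is the last node. For rule 1 this is impossible, because $H$ is not a target. For rule 2 we get $H\in\mathbf X_1$, so $H\notin\mathbf D^*$. The edge is then visible and was deleted, a contradiction.

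**The last two equalities use rule 3.** Let $\mathbf I$ be any set with $\mathbf X\subseteq\mathbf I\subseteq\mathbf V\setminus\mathbf D^*$, and put $\mathbf J=\mathbf V\setminus(\mathbf D^*\cup\mathbf I)$. By Lemma 10, a visible edge from $\mathbf J$ into $\mathbf D^*$ would start in $\mathbf X$, which is disjoint from $\mathbf J$. So every edge between $\mathbf J$ and $\mathbf D^*$ has an arrowhead in $\mathbf J$.

It follows that $\mathbf J(\mathbf Z)=\mathbf J$, and that all these edges are absent from $\mathcal P_{\overline{\mathbf I},\overline{\mathbf J}}$. Every path there from $\mathbf J$ to $Y$ meets $\mathbf I$ and is blocked. Hence $P_{\mathbf i}(y|\mathbf z)=P_{\mathbf v\setminus\mathbf d^*}(y|\mathbf z)$. Apply this with $\mathbf I=\mathbf W\cup\mathbf X_1$ and with $\mathbf I=\mathbf X$. ∎

**Lemma 10.** *Let $U\in\mathbf D^*$. If $H\to U$ in $\mathcal M$ and $H\,{*\!\!\to}\,U$ in $\mathcal P$, then $H$ has a child in $\mathbf D$.*

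*Proof.* There is a sequence of nodes from $U$ to $\mathbf D$, each a weak parent of the next. So it suffices to show that both edge conditions pass from $U$ to $U'$ whenever $U$ is a weak parent of $U'$. Note that $H\ne U'$, since only the edge from $H$ has an arrowhead at $U$ in $\mathcal P$.

If the edge between $U$ and $U'$ has a circle at $U$, then $H\,{*\!\!\to}\,U'$ in $\mathcal P$ by Lemma 5(a). If it is an invisible $U\to U'$, then $H$ and $U'$ are adjacent by Lemma 5(c). No MAG in the class has $U'\to H$, because $U$ is not an ancestor of $H$. So again $H\,{*\!\!\to}\,U'$ in $\mathcal P$.

It remains to exclude $H\leftrightarrow U'$ in $\mathcal M$. If $U\circ\!\!-\!\!\circ\,U'$, this follows from Lemma 5(b). Otherwise $H\to U\to U'$ in $\mathcal M$, and it follows because $\mathcal M$ is ancestral. ∎

## D Proof of Theorem 3

*Proof.* (i) Let $\mathcal M_k$ have the edges
$$X_k\leftrightarrow\cdots\leftrightarrow X_1\leftrightarrow B\leftrightarrow C,\qquad A_k\to\cdots\to A_1\to C,\qquad X_i\to A_i\quad(1\le i\le k).$$
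This graph is ancestral and has degree at most three.

To see that it is maximal, consider an interior node of an inducing path. It is not $B$ or $C$, which are sinks. It is not an $A_i$, since both its neighbors would then be its parents and the endpoints of the path. So all interior nodes are among the $X_i$, and the endpoints are among the $X_i$ and $B$. No $X_i$ is a proper ancestor of any of these, so there is no interior node. Let $\mathcal P_k$ be the PAG of $\mathcal M_k$.

For binary variables, $\dim\mathsf N$ is the sum of $2^{t(\mathbf S)}$ over the nonempty reached sets $\mathbf S$ that form a single c-component. Here $t(\mathbf S)$ counts the nodes with a child in $\mathbf S$ [Evans and Richardson, 2019]. The contributions are:

- $4k-2$ from the singletons $\{A_i\}$;
- $(k+1)(k+2)/2$ from the subpaths of the bidirected path that avoid $C$;
- $2(k+2)$ from the subpaths that contain $C$.

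Every subpath is reached, because no directed edge joins two nodes of the bidirected path. The total is $(k^2+15k+6)/2$.

The dimension of $\mathsf O$ is a sum over *heads* [Evans and Richardson, 2014]. A head is a nonempty set $\mathbf H$, with no ancestral relations among its members, that lies in one c-component $\mathbf D$ of the subgraph on $\mathrm{An}(\mathbf H)$. It contributes $2^{|\mathrm{Pa}(\mathbf D)\setminus\mathbf H|}$.

The heads that avoid $C$ give the first two contributions above. Every $X_i$ is an ancestor of $C$, so the only other heads are $\{C\}$ and $\{B,C\}$. They contribute $2$ and $2^{k+1}$, which gives the stated total.

(ii) The model $\mathsf O(\mathcal P)$ is parameterized by a polynomial map on an open set [Evans and Richardson, 2014], and "almost every" refers to Lebesgue measure on that set. A polynomial in $P$ that is nonzero somewhere on $\mathsf O(\mathcal P)$ therefore vanishes only on a null set.

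By Theorem 2, some derivable equation fails somewhere on $\mathsf O(\mathcal P)$, so it fails almost everywhere. By Meek [1995], each of the finitely many independences not entailed by $\mathcal P$ also fails somewhere on $\mathsf O(\mathcal P)$, and hence almost everywhere. ∎
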